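# Truthful Online Auctions for Subadditive Buyers from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $m$ items meets $n$ buyers in sequence. Their valuations come from independent distributions that the seller can only sample. Dütting, Kesselheim, Lucier, Reiffenhäuser, and Singla showed that polynomially many samples give a truthful mechanism for XOS buyers that is within $\epsilon$ of the full-information competitive ratio. We extend this theorem to all subadditive buyers.

Our first result is a $(4+\epsilon)$-competitive mechanism that is truthful in expectation. It uses $\mathrm{poly}(n,m,1/\epsilon)$ samples and needs no bound on the valuations. The constant $4$ is the best known even when the distributions are given and incentives are ignored. Our second result is a $(5+\epsilon)$-competitive mechanism that posts bundle prices and is therefore universally truthful. It follows from a reduction that applies to every class of valuations. Neither mechanism is claimed to run in polynomial time.

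## 1 Introduction

In an online combinatorial auction, each arriving buyer reports a valuation over bundles and immediately receives some of the unsold items. The goal is to compete with the expected welfare of the best allocation in hindsight. When the valuations are XOS and their distributions are known, Feldman, Gravin, and Lucier [FGL15] achieve the optimal ratio $2$ with a truthful mechanism.

Dütting, Kesselheim, Lucier, Reiffenhäuser, and Singla [DKLRS24] studied this problem when the distributions are known only through samples. They proved two main theorems for XOS buyers. One sample gives a non-truthful $O(1)$-competitive algorithm, and polynomially many samples give a truthful $(2+\epsilon)$-competitive mechanism. They left subadditive buyers open.

The first theorem has since been sharpened to the ratio $2$ [CZ26b, OSS27] and extended to subadditive buyers [CD26]. The second now needs only $O(\log\log m)$ samples for constant $\epsilon$, but still assumes XOS valuations [RS26].

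For subadditive buyers, the best known ratio is $4$, due to Kroll, MacRury, Reiffenhäuser, and Sundaram [KMRS26]. They obtain it either truthfully, given the distributions, or non-truthfully and up to $\epsilon$, given polynomially many samples. The general conversion of algorithms into truthful mechanisms [BHKKO24] does not combine the two, because its sample bound here is exponential in $m$. This leaves the following question.

> *Do polynomially many samples suffice for a truthful constant-competitive auction with subadditive buyers? Can such an auction match the ratio known with full information?*

We answer both parts affirmatively.

1. *A lottery mechanism.* We obtain the ratio $4+\epsilon$ with truthfulness in expectation.
2. *A posted-price mechanism.* We obtain the ratio $5+\epsilon$ with bundle prices, and hence with the same notion of truthfulness as [DKLRS24].

To our knowledge, no constant ratio was previously known from polynomially many samples under either notion. The constant $2$ cannot be retained for subadditive buyers, even with known distributions [CZ26a, KMRS26].

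### 1.1 Rare Buyers and the Limits of Median Prices

A buyer type may be too rare to appear in the samples and still account for most of the expected welfare. A mechanism must therefore leave an unsold set $A$ that is valuable to valuations it has never seen.

For XOS valuations this amounts to $m$ conditions. If each item remains with probability at least $1/2$, then $\mathbb E\,g(A)\ge g([m])/2$ for every XOS function $g$. The median prices of [DKLRS24] enforce these conditions.

For subadditive valuations they are not enough, as the standard set-cover example shows. Let the items be the nonzero vectors of $\mathbb F_2^k$. Let $g(S)$ be the least number of sets $\{x:\langle y,x\rangle=1\}$ needed to cover $S$. Then $g([m])=k$. A random set of this form contains each item with probability at least $1/2$, but has value at most $1$.

Thus the joint distribution of $A$ matters. It has $2^m$ possible outcomes, and we will not try to learn it. Instead we force it to have a useful symmetry.

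### 1.2 A Lottery Mechanism

**Theorem 1.1.** *For every $\epsilon>0$, there is a $(4+\epsilon)$-competitive online mechanism for subadditive buyers that is truthful in expectation and uses $\mathrm{poly}(n,m,1/\epsilon)$ samples per buyer.*

**Competing with a Reference Run.** Following Correa and Cristi [CC23], we let the real buyers bid against a hidden simulated run. If the two runs are independent and identically distributed, exchanging them shows that the unsold items retain half the value of any subadditive function.

A truthful buyer's bid, however, is a best response to the earlier bids. The analysis of [KMRS26] uses scores that are independent across buyers, so it does not apply to such bids.

**The Lead Auction.** We introduce an auction that tolerates this dependence. For each item, one of the two runs holds the lead, and only the trailing run's bid is counted. Payments are chosen so that the revenue covers the cost of outbidding everyone else. The ratio $4$ then holds however the bids depend on the past.

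**Learning a Self-Consistent Reference.** Real bids are best responses to the reference runs, and the reference runs must be distributed like real bids. A fixed point exists, but it may have exponential support. We perturb the prices slightly so that best responses become stable. A short list of runs can then stand in for the fixed point, and a good list can be selected from samples.

The auction also gives a guarantee from a single sample of *bids*, provided the buyers play an equilibrium (Section 3.5).

### 1.3 Posted Bundle Prices

The lottery mechanism must keep its coins hidden. Our second mechanism need not.

**Theorem 1.2.** *For every $\epsilon>0$, there is a $(5+\epsilon)$-competitive posted bundle-price mechanism for subadditive buyers that uses $O(mn^4/\epsilon^4)$ samples per buyer.*

Here we reserve all items for rare buyers with a fixed probability. Otherwise we post prices from a dynamic program on the samples. For any class of valuations, this adds only $1+\epsilon$ to the full-information ratio.

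### 1.4 Further Related Work

**Subadditive Prophet Inequalities.** With known distributions, item prices achieve $O(\log\log m)$ [DKL20]. Correa and Cristi [CC23] obtained the first constant, $6$, and MacRury et al. [MNPSSS26] made it efficient. Correa and Cristi also noted that the optimal online algorithm can be implemented by bundle prices. Section 4 uses this observation.

**Ideas We Use.** Bidding an independent copy of the competition is due to Feldman, Fu, Gravin, and Lucier [FFGL13]. Our threshold $H$ and the four-part cover in Lemma 3.3 follow the effective threshold of [KMRS26]. Proportional shares for subadditive buyers were analyzed in [CST16], and our lead changes use weighted reservoir sampling.

The perturbation argument is a form of the isolation lemma [MVV87, KS01]. A separate grand-bundle sale appears in [DNS06]. Samples of bids, rather than values, are studied in [HT19].

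## 2 Preliminaries

**Online Combinatorial Auctions.** Write $M=[m]$. Buyers $1,\dots,n$ arrive in this fixed, known order, as in [DKLRS24]. A valuation is a monotone function $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is *subadditive* if $v(S\cup S')\le v(S)+v(S')$ for all $S,S'$. The profile $\mathbf v$ is drawn from a product distribution $D$. A *sample* is an independent profile drawn from $D$.

**Competitive Ratio.** For each profile, fix an optimal allocation that assigns every item, breaking ties lexicographically. Let $o_j(\mathbf v)$ be the owner of item $j$. Let $\mathsf{OPT}$ be the expected optimal welfare, which we assume is finite. In particular,
$$\mathbb E\max_i v_i(M)\le\mathsf{OPT}.$$
A mechanism is $\rho$-competitive if its expected welfare is at least $\mathsf{OPT}/\rho$. The expectation is over the samples, the valuations, and its own coins.

**Truthfulness.** Utilities are quasilinear. A mechanism is *truthful in expectation* if, for all samples and all reports of the other buyers, a truthful report maximizes expected utility over the mechanism's coins. Under this notion, a buyer observes neither those coins nor earlier outcomes before reporting. A mechanism is *universally truthful* if truthful reporting is optimal for every outcome of the coins.

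**Large Buyers.** Given $K$ samples, let $\tau$ be the largest value of $M$ appearing in them. Call a buyer *large* if $v_i(M)>\tau$, and *small* otherwise. Let $t=t(\tau)$ be the probability that a fresh profile contains a large buyer. Then
$$\mathbb E\,t\le 1/K,\qquad \mathbb E\,\tau\le K\cdot\mathsf{OPT}.\tag{1}$$
The first bound follows from the symmetry of $K+1$ independent profiles. The second bounds a maximum by a sum.

**Concentration.** Consider $J$ empirical means, each averaging $N$ independent variables that lie in an interval of length $r$. The means may depend on one another. The standard maximal form of Hoeffding's inequality states that
$$\mathbb E\big[\text{largest absolute deviation from expectation}\big]\le r\sqrt{\frac{\ln(2J)}{2N}}.\tag{2}$$

We write $\|\cdot\|$ for the $\ell_1$ norm and $\mathrm{TV}$ for total variation distance.

## 3 A Lottery Mechanism with Polynomial Samples

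**Theorem 3.1** (Restatement of Theorem 1.1). *For every $\kappa\in(0,1/2]$, there is a mechanism for subadditive buyers that uses $\mathrm{poly}(n,m,1/\kappa)$ samples, is truthful in expectation, and has expected welfare at least $(1/4-25\kappa)\mathsf{OPT}$. Truthful buyers have nonnegative expected utility.*

We first describe an auction that takes bids as input. We then explain how the mechanism bids on the buyers' behalf.

### 3.1 The Lead Auction

The auction has a parameter $\theta>0$. It takes *real bids* $b\in\mathbb R_{\ge0}^{n\times m}$, whose rows arrive online, and *reference bids* $c\in\mathbb R_{\ge0}^{n\times m}$, known in advance.

> **Lead Auction.** Run the following for each item $j$, with independent coins drawn in advance.
>
> 1. Give the lead to the real side or the reference side by a fair coin. Set $L=\theta$.
> 2. At step $k=1,\dots,n$, let $z$ be the trailing side's bid, either $b_{kj}$ or $c_{kj}$. Increase $L$ by $z$. The trailing side takes the lead if $U_{kj}<z/L$, where $U_{kj}$ is uniform on $[0,1)$.
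> 3. Buyer $i$ receives $j$ if the real side takes the lead at step $i$ and never loses it again.

Each item is assigned at most once. The rule is also online. While the real side leads, only reference bids are read, so at step $i$ we can determine whether it will lose the lead. Thus the bundle $X_i$ of buyer $i$ depends only on $b_{\le i}$, $c$, and the coins.

Let $B_i$ be the set of items on which the reference side leads just before step $i$. Let $L_{ij}$ be the value of $L$ for item $j$ at that time. Define
$$
H_{ij}=L_{ij}+\begin{cases}\sum_{k>i}c_{kj},&j\in B_i,\\[2pt] \sum_{k>i}b_{kj},&j\notin B_i.\end{cases}
$$

**Lemma 3.2.** *Fix $b$, $c$, and the coins used before step $i$. If buyer $i$ instead bids $a$, she receives each $j\in B_i$ independently with probability $a_j/(a_j+H_{ij})$. She receives no other item.*

*Proof.* Her bid is ignored outside $B_i$. For $j\in B_i$, she takes the lead with probability $a_j/(L_{ij}+a_j)$. She survives each later step with probability equal to the old value of $L$ divided by the new one. The product telescopes to $a_j/(a_j+H_{ij})$. Different items use independent coins. ∎

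**Charges.** The charges use an additional *owner vector* $o\in[n]^m$. Put
$$
\chi_{kj}=\mathbf 1[k<o_j,\ j\in B_k]+\mathbf 1[k>o_j,\ j\notin B_{o_j}],
\qquad P_k=2\sum_j\chi_{kj}b_{kj}.
$$
The indicator $\chi_{kj}$ records whether $b_{kj}$ is counted in $H_{o_j,j}$. It depends on the real bids only through $b_{<k}$.

Call $(\mathbf v,b,c,o)$ *symmetric* if the following hold:

- $\mathbf v\sim D$, the bids have finite means, and $b_{<i}$ is independent of $v_i$ for each $i$.
- $c$ has the law of $b$, and $o$ has the law of $o(\mathbf v)$.
- The four objects $(\mathbf v,b)$, $c$, $o$, and the coins are mutually independent.

The rows of $b$ need not be independent.

For a symmetric tuple, define a random *test bid* $a_i$ as follows. Draw fresh valuations $\mathbf v'_{-i}$, and let $O_i$ be buyer $i$'s optimal bundle in $(v_i,\mathbf v'_{-i})$. Draw a copy $H'_i$ of the vector $H_i$, independently of everything else. Set $a_{ij}=H'_{ij}\mathbf 1[j\in O_i]$.

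**Lemma 3.3.** *For a symmetric tuple, let $R=\mathbb E\sum_kP_k$. Let $X_i^*$ be the bundle buyer $i$ would receive by bidding $a_i$ after $b_{<i}$. Then:*

1. $\sum_i\mathbb E\,v_i(X_i^*)\ge\mathsf{OPT}/4$.
2. $\sum_i\mathbb E\|a_i\|=\sum_j\mathbb E\,H_{o_j,j}=m\theta+R$.
3. $\mathbb E\,\chi_{ij}\le1/2$ *for all $i,j$.*

*Proof.* Exchange $b$ with $c$ and reverse every initial lead. This *mirror* operation preserves the joint law of $b$, $c$, $o$, and the coins. It leaves every $L_{ij}$ and $H_{ij}$ unchanged, and replaces every $B_i$ by its complement. Hence
$$(B_i,H_i)\quad\text{and}\quad(M\setminus B_i,H_i)\quad\text{have the same law.}\tag{3}$$

For part 1, condition on $v_i$ and $O_i$. The set $B_i$ and the restriction of $H_i$ to $B_i$ depend only on $b_{<i}$, $c$, and the coins. Their joint law is therefore unaffected by this conditioning.

Take two independent copies $(B,H)$ and $(B',H')$ of $(B_i,H_i)$, drawn from its unconditional law. Form $Y\subseteq O_i$ by including each $j$ independently with probability $H'_j/(H_j+H'_j)$. The four sets
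$$Y\cap B,\qquad Y\setminus B,\qquad (O_i\setminus Y)\cap B',\qquad (O_i\setminus Y)\setminus B'$$
partition $O_i$. By Lemma 3.2, the first has the conditional law of $X_i^*$. By (3), so does the second. Exchanging the two copies gives the same conclusion for the last two.

Subadditivity now gives $4\,\mathbb E\,v_i(X_i^*)\ge\mathbb E\,v_i(O_i)$. Summing over $i$ proves part 1.

For the other parts, let $\chi'_{kj}$ be the mirror image of $\chi_{kj}$. By definition, $\chi_{kj}+\chi'_{kj}\le1$ and
$$H_{o_j,j}=\theta+\sum_k\big(\chi_{kj}b_{kj}+\chi'_{kj}c_{kj}\big).$$
Taking expectations and using the mirror gives part 3 and $\sum_j\mathbb E\,H_{o_j,j}=m\theta+R$. Finally, $o$ is independent of $H$, so
$$\sum_i\mathbb E\|a_i\|=\sum_{i,j}\Pr[o_j=i]\,\mathbb E\,H_{ij}=\sum_j\mathbb E\,H_{o_j,j}.\qquad∎$$

### 3.2 The Mechanism and Proof Overview

Set $K=\lceil n/\kappa^2\rceil$ and obtain $\tau$ from $K$ samples. Suppose for now that $\tau>0$. Define
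$$\theta=\frac{\kappa\tau}{mK},\qquad W=\Big\lceil\frac{mK}{\kappa^2}\Big\rceil,\qquad \mathcal A=\{0,\theta,\dots,W\theta\}^m.$$
A *record* is a pair $(c,o)$ in the finite set $\Omega=\mathcal A^n\times[n]^m$. We identify a list of records with the uniform distribution on its entries.

**Best Responses.** Let $\nu$ be a distribution on $\Omega$. For a valuation $v$, earlier real bids $h$, and a bid $a$ of buyer $i$, define
$$u_i^\nu(a;v,h)=\mathbb E\,[v(X_i)-P_i].$$
The expectation is over a record drawn from $\nu$ and the auction's coins.

We add a surcharge $\xi_i\cdot a$, where the $\xi_{ij}$ are independent and uniform on $[\kappa,2\kappa]$. The *best response to $\nu$* maximizes
$$u_i^\nu(a;v,h)-\xi_i\cdot a\qquad\text{over }a\in(\theta\mathbb Z_{\ge0})^m,$$
with ties broken lexicographically. The zero bid has utility zero, and any bid with nonnegative utility satisfies
$$\|a\|\le v(M)/\kappa.\tag{4}$$
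So a best response exists. For a small buyer it lies in $\mathcal A$.

**Simulated Runs.** Define the bid matrix $\mathsf{Run}(\nu;\mathbf v,\xi)\in\mathcal A^n$ row by row. A small buyer plays her best response to $\nu$, given the earlier rows. A large buyer bids zero.

Let $G(\nu)$ be the law of the record
$$\big(\mathsf{Run}(\nu;\mathbf v,\xi),\ o(\mathbf v')\big),$$
where $\mathbf v,\mathbf v'\sim D$ and $\xi$ are independent. Two samples suffice to draw from $G(\nu)$. Define the pseudometric
$$d(\nu,\mu)=\Pr_{\mathbf v,\xi}\big[\mathsf{Run}(\nu;\mathbf v,\xi)\ne\mathsf{Run}(\mu;\mathbf v,\xi)\big].$$
For a list $\lambda\in\Omega^N$, put
$$\mathrm{err}(\lambda)=\mathbb E_{\lambda'\sim G(\lambda)^N}\,d(\lambda,\lambda').$$
Small error means that buyers usually respond identically to $\lambda$ and to a fresh list generated from it.

> **Lottery Mechanism.** Each step uses fresh samples and randomness.
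>
> 1. Compute $\tau$. If $\tau=0$, give $M$ for free to the first buyer who reports a nonzero valuation, and skip the remaining steps.
> 2. Select a list $\lambda\in\Omega^N$ using Lemma 3.4 below.
> 3. Draw a second list $\lambda'\sim G(\lambda)^N$.
> 4. Draw $\xi$. Secretly draw a uniform record $(c,o)$ from $\lambda'$ and the coins of the lead auction.
> 5. When buyer $i$ reports her valuation, submit its best response $\hat b_i$ to $\lambda'$, given $\hat b_{<i}$ and $\xi_i$. Do this whether she is small or large. She receives the auction's bundle and pays its charge plus $\xi_i\cdot\hat b_i$.

The analysis has two parts. The first says that a list with small error can be learned.

**Lemma 3.4.** *For some $N=\mathrm{poly}(n,m,1/\kappa)$, polynomially many samples suffice to select $\lambda\in\Omega^N$ with $\mathbb E[\mathrm{err}(\lambda)\mid\tau]\le K^{-2}$ for every $\tau>0$.*

The second says that small error gives high welfare.

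**Lemma 3.5.** *Fix $\tau>0$ and $\lambda$. Put*
$$e=\mathrm{err}(\lambda),\qquad\delta=\min\{1,t+e\},\qquad \ell=\frac{2n}{\kappa}\,(t\cdot\mathsf{OPT}+e\tau).$$
*The conditional expected welfare under truthful reports is at least*
$$\Big(\frac14-(n+2)\delta-2\kappa\Big)\mathsf{OPT}-4m\theta-4\ell.\tag{5}$$

*Proof of Theorem 3.1.* The case $\tau=0$ is clearly truthful. Otherwise, fix the samples, the other reports, and all randomness except the secret record and the auction's coins. The earlier bids $\hat b_{<i}$ are then fixed, since they do not depend on these secrets.

Any report of buyer $i$ induces a bid $a$, with expected utility $u_i^{\lambda'}(a;v_i,\hat b_{<i})-\xi_i\cdot a$. A truthful report maximizes this quantity and makes it nonnegative.

If $\tau=0$, the expected welfare is at least
$$(1-t)\sum_i\mathbb E\,v_i(M)\ge(1-t)\mathsf{OPT}.$$
So (5) holds in this case too, with $e=\theta=0$.

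By (1), Lemma 3.4, and $K\ge n/\kappa^2$,
$$(n+2)\,\mathbb E\delta\le\frac{6n}{K}\le3\kappa,\qquad m\,\mathbb E\theta\le\kappa\,\mathsf{OPT},\qquad \mathbb E\ell\le\frac{4n}{\kappa K}\mathsf{OPT}\le4\kappa\,\mathsf{OPT}.$$
Averaging (5), the total loss is at most $(3+2+4+16)\kappa\,\mathsf{OPT}=25\kappa\,\mathsf{OPT}$. ∎

### 3.3 Proof of Lemma 3.4: Learning a Self-Consistent List

Fix $\tau>0$. We first show that the surcharge makes best responses stable.

**Claim 3.6.** *Let $f,g:\mathcal A\to\mathbb R$ satisfy $|f-g|\le\Delta$, and let $x$ be uniform on $[\kappa,2\kappa]^m$. The maximizers of $f(a)-x\cdot a$ and $g(a)-x\cdot a$ differ with probability at most $4mW\Delta/(\kappa\theta)$.*

*Proof.* If they differ, the second maximizer is within $2\Delta$ of optimal for the first objective. We bound the probability that they differ in a given coordinate $j$.

Fix $x_{-j}$. For each value of $a_j$, maximize the first objective over the other coordinates. This gives $W+1$ lines in $x_j$, with slopes $0,-\theta,\dots,-W\theta$. Their upper envelope has at most $W$ breakpoints.

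If the maximizers differ in coordinate $j$, a second line is within $2\Delta$ of the top line at $x_j$. These two lines cross within distance $2\Delta/\theta$ of $x_j$, so the envelope has a breakpoint within that distance. This has probability at most $4W\Delta/(\kappa\theta)$. Now sum over $j$. ∎

Set
$$\Lambda=\frac{12nm^2W^2}{\kappa},\qquad s=\sqrt{\frac{\ln(2|\mathcal A|)}{2N}}.$$

**Claim 3.7.** *For all distributions $\nu,\mu$ on $\Omega$,*
$$\mathrm{TV}(G(\nu),G(\mu))\le d(\nu,\mu)\le\Lambda\,\mathrm{TV}(\nu,\mu),\qquad \mathbb E_{\lambda\sim\mu^N}\,d(\lambda,\mu)\le\Lambda s.$$

*Proof.* The first inequality follows by generating both records from the same $\mathbf v,\mathbf v',\xi$.

Let $h_i$ be the first $i-1$ rows of $\mathsf{Run}(\mu;\mathbf v,\xi)$. For a small buyer put
$$\Delta_i=\max_{a\in\mathcal A}\big|u_i^\nu(a;v_i,h_i)-u_i^\mu(a;v_i,h_i)\big|,$$
and for a large buyer put $\Delta_i=0$. If the runs first differ at row $i$, then buyer $i$ is small and her two best responses at $h_i$ differ. The vector $\xi_i$ is independent of $(v_i,h_i)$, so Claim 3.6 gives
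$$d(\nu,\mu)\le\frac{4mW}{\kappa\theta}\sum_i\mathbb E\,\Delta_i.\tag{6}$$

For a small buyer, a bid in $\mathcal A$, and any one record, the expectation of $v_i(X_i)-P_i$ lies in $[-2mW\theta,\tau]$. This interval has length at most $3mW\theta$. Therefore $\Delta_i\le3mW\theta\,\mathrm{TV}(\nu,\mu)$.

If $\nu$ is instead a list drawn from $\mu^N$, apply (2) conditionally on $(v_i,h_i)$. This gives $\mathbb E\Delta_i\le3mW\theta s$. Substituting these two bounds in (6) proves the claim. ∎

**Existence of a Good List.** By Claim 3.7, $G$ is a continuous map from the simplex on $\Omega$ to itself. Brouwer's theorem gives $\nu^*$ with $G(\nu^*)=\nu^*$.

Draw $\lambda\sim(\nu^*)^N$ and then $\lambda'\sim G(\lambda)^N$. The triangle inequality gives
$$d(\lambda,\lambda')\le d(\lambda,\nu^*)+d(\nu^*,G(\lambda))+d(G(\lambda),\lambda').$$
The first and last terms each have expectation at most $\Lambda s$. The middle term is at most
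$$\Lambda\,\mathrm{TV}(G(\nu^*),G(\lambda))\le\Lambda\,d(\nu^*,\lambda).$$
Thus some list has error at most $3\Lambda^2s$. Choosing
$$N=\big\lceil18\Lambda^4K^4\ln(2|\mathcal A|)\big\rceil$$
makes this at most $K^{-2}/2$.

**Selecting a Good List.** A block of $2N+1$ samples, together with fresh surcharges, gives an unbiased $\{0,1\}$ estimate of $\mathrm{err}(\lambda)$. Use $2N$ samples to generate $\lambda'$, and compare the two runs on the last sample. The same block can be used for every $\lambda\in\Omega^N$.

Take $T=\lceil8K^4\ln(2|\Omega|^N)\rceil$ independent blocks, and select the list with the least empirical error. By (2), its expected true error is at most
$$\frac{K^{-2}}2+2\sqrt{\frac{\ln(2|\Omega|^N)}{2T}}\le K^{-2}.$$
Finally, $\ln|\mathcal A|=m\ln(W+1)$ and $\ln|\Omega|=nm\ln(W+1)+m\ln n$. Hence $N$ and $T$ are polynomial in $n,m,1/\kappa$ and do not depend on $\tau$ or $D$. ∎

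### 3.4 Proof of Lemma 3.5: Utility and Revenue

Throughout this subsection we condition on $\tau$ and $\lambda$, but not on $\lambda'$. Using the real valuations and surcharges, define the *ideal bids*
$$b=\mathsf{Run}(\lambda;\mathbf v,\xi).$$
The secret record has law $G(\lambda)$ and is independent of $\mathbf v$, $\xi$, and the coins. Therefore $(\mathbf v,b,c,o)$ is symmetric. Let $\chi$, $P_k$, $R$, and the test bids $a_i$ refer to this ideal auction. The test bids are multiples of $\theta$, so they are allowed bids.

Let $F_i$ be the event that some buyer before $i$ is large. Let $F$ be the event that
$$\mathsf{Run}(\lambda;\mathbf v,\xi)\ne\mathsf{Run}(\lambda';\mathbf v,\xi).$$
Then $\Pr[F_i]\le t$ and $\Pr[F]=e$. The event $E_i=\{\hat b_{<i}\ne b_{<i}\}$ is contained in $F_i\cup F$, so $\Pr[E_i]\le\delta$.

**Utility.** Given $\mathbf v$, $\xi$, and $\lambda'$, the test bid is independent of the secret record and the coins. Buyer $i$'s best response is therefore at least as good in expectation as bidding $a_i$.

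The pair $(v_i,a_i)$ is independent of the earlier valuations, $\xi$, $\lambda'$, the secret record, and the coins. These determine $E_i$ and the indicators $\hat\chi_{ij}$ of the actual auction.

Outside $E_i$, the test bid wins $X_i^*$. Its expected value is thus at least
$$\mathbb E\,v_i(X_i^*)-\delta\,\mathbb E\,v_i(M).$$
Also, $\mathbb E\hat\chi_{ij}\le1/2+\delta$ by Lemma 3.3, and $\xi_{ij}\le2\kappa$. So its expected payment is at most $(1+2\delta+2\kappa)\,\mathbb E\|a_i\|$.

Summing and applying Lemma 3.3, the total expected utility satisfies
$$\mathsf{Util}\ge\Big(\frac14-n\delta\Big)\mathsf{OPT}-(1+2\delta+2\kappa)(m\theta+R).\tag{7}$$

**Revenue.** All payments are nonnegative, and a large buyer has ideal charge $P_k=0$. If buyer $k$ is small and neither $F_k$ nor $F$ occurs, then $\hat b_{\le k}=b_{\le k}$ and she pays at least $P_k$.

By (4), we have $P_k\le2\min\{v_k(M),\tau\}/\kappa$. Since $F_k$ is independent of $v_k$, the expected revenue satisfies
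$$\mathsf{Rev}\ge R-\frac2\kappa\sum_k\big(t\,\mathbb E\,v_k(M)+e\tau\big)\ge R-\ell.\tag{8}$$

Expected utilities are nonnegative, so $\mathsf{Rev}\le\mathsf{OPT}$. Hence $R\le\mathsf{OPT}+\ell$. Adding (7) and (8), and using $2\delta+2\kappa\le3$, gives
$$
\begin{aligned}
\mathsf{Util}+\mathsf{Rev}
&\ge\Big(\frac14-n\delta\Big)\mathsf{OPT}-4m\theta-(2\delta+2\kappa)(\mathsf{OPT}+\ell)-\ell\\
&\ge\Big(\frac14-(n+2)\delta-2\kappa\Big)\mathsf{OPT}-4m\theta-4\ell.
\end{aligned}
$$
The left side is the expected welfare. ∎

### 3.5 A Single Sample of Bids

Most of our samples are spent finding the buyers' bids for them. If the buyers find equilibrium bids themselves, one earlier round suffices.

Run the lead auction with sealed bids, and let buyer $i$ pay $\|b_i\|$. Take $c$ to be the bid matrix of one earlier, independent round, hidden from the current buyers. A strategy maps a buyer's own valuation to a random bid. Call a strategy profile a *stationary equilibrium* if each strategy is a best response when both the other buyers and the earlier round follow that profile.

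**Proposition 3.8.** *For subadditive buyers and any $\theta>0$, every stationary equilibrium has expected welfare at least $\mathsf{OPT}/4-m\theta$.*

*Proof.* Equilibrium utilities are nonnegative, so the bids have finite means and Lemma 3.3 applies. The rows of $b$ and $c$ are now independent. Hence the choice of which row-$k$ bid enters $H_{ij}$ is independent of both row-$k$ bids, and
$$\mathbb E\,H_{ij}=\theta+\sum_{k\ne i}\mathbb E\,b_{kj}.$$
By Lemma 3.3, the test bids obtain total expected value at least $\mathsf{OPT}/4$. Their total expected cost is $\sum_j\mathbb E\,H_{o_j,j}\le m\theta+\mathsf{Rev}$. Thus $\mathsf{Util}\ge\mathsf{OPT}/4-m\theta-\mathsf{Rev}$. ∎

This auction runs in polynomial time. It is not truthful, and its sample consists of bids rather than valuations.

## 4 Posted Bundle Prices with Polynomial Samples

Theorem 1.2 follows from a statement about arbitrary classes of valuations.

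**Theorem 4.1.** *Let $\mathcal V$ be a class of valuations containing the zero valuation. Suppose that every finitely supported product distribution over $\mathcal V$ admits a $\rho$-competitive online algorithm that knows the distribution. For every $\kappa\in(0,1)$, there is a universally truthful posted bundle-price mechanism that uses $O(mn^4/\kappa^4)$ samples and, for every product distribution over $\mathcal V$, has expected welfare at least*
$$\Big(\frac1{\rho+1}-2\kappa\Big)\mathsf{OPT}.$$

Kroll et al. [KMRS26, Theorem 1.1] prove that, for known finitely supported subadditive distributions and every $\epsilon>0$, some online algorithm obtains at least $(1/4-\epsilon)\mathsf{OPT}$. The optimal online algorithm is therefore $4$-competitive. Taking $\rho=4$ gives Theorem 1.2.

*Proof of Theorem 4.1.* Set $K=\lceil n/\kappa\rceil$ and $N=\lceil mn^2K^2/\kappa^2\rceil$. Obtain $\tau$ from $K$ samples, and condition on it. For a valuation $v$, let $\tilde v=v$ if $v(M)\le\tau$, and $\tilde v=0$ otherwise.

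Using $N$ further samples $\mathbf v^1,\dots,\mathbf v^N$, define $\Phi_{n+1}=0$ and
$$q_i(v,A)=\max_{X\subseteq A}\big\{v(X)+\Phi_{i+1}(A\setminus X)\big\},\qquad \Phi_i(A)=\frac1N\sum_{r=1}^Nq_i(\tilde v_i^{\,r},A).$$
By induction, each $\Phi_i$ is monotone.

> **Bundle-Price Mechanism.**
>
> - With probability $1/(\rho+1)$, sell $M$ at price $\tau$ to the first buyer who values it above $\tau$.
> - Otherwise, when the available set is $A$, offer buyer $i$ each $X\subseteq A$ at price $\Phi_{i+1}(A)-\Phi_{i+1}(A\setminus X)$. Break ties in a fixed order.

Each buyer receives a favorite option from a menu independent of her report. The mechanism is therefore universally truthful.

Let $\widetilde{\mathsf{OPT}}$ be the expected optimum for the truncated valuations, and put
$$Q=\sum_i\mathbb E\big[v_i(M)\,\mathbf 1[v_i(M)>\tau]\big].$$
Then $\mathsf{OPT}\le\widetilde{\mathsf{OPT}}+Q$. The first branch obtains at least $(1-t)Q\ge Q-tn\,\mathsf{OPT}$.

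For the second branch, note that $\Phi_1(M)$ is the optimal online welfare for the product of the truncated empirical distributions. Averaged over the samples, a profile from that product has the true truncated law. Hence
$$\mathbb E\,\Phi_1(M)\ge\widetilde{\mathsf{OPT}}/\rho.$$

Let $\bar\Phi_i(A)=\mathbb E_{v_i}\,q_i(\tilde v_i,A)$. Buyer $i$'s samples are independent of $\Phi_{i+1}$, and
$$q_i(\tilde v,A)\in[\Phi_{i+1}(A),\ \Phi_{i+1}(A)+\tau].$$
Applying (2) to the $2^m$ sets $A$ gives
$$\mathbb E\max_A|\Phi_i(A)-\bar\Phi_i(A)|\le\tau\sqrt{m/N}.$$

Now run the second branch on the truncated real profile, and let $A_i$ be the set available to buyer $i$. Her valuation is independent of $A_i$ and the samples. The expected welfare of this run is therefore
$$\sum_i\mathbb E\big[\bar\Phi_i(A_i)-\Phi_{i+1}(A_{i+1})\big]\ge\mathbb E\,\Phi_1(M)-n\tau\sqrt{m/N}.$$
In the actual run, buyer $i$ obtains at least her value from the truncated run unless an earlier buyer is large. That event is independent of $v_i$ and has probability at most $t$. The total expected loss is at most $tn\,\mathsf{OPT}$.

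Combining the branches, the conditional expected welfare is at least
$$\frac{Q+\widetilde{\mathsf{OPT}}}{\rho+1}-tn\,\mathsf{OPT}-\frac{\kappa\tau}{K}.$$
Averaging over $\tau$ and using (1) completes the proof. ∎

## 5 Open Problems and Future Directions

Polynomially many samples suffice for a truthful auction with subadditive buyers that matches, up to $\epsilon$, the best known full-information ratio. Three questions remain.

First, can a universally truthful mechanism reach $4+\epsilon$ from polynomially many samples? Second, do polylogarithmically many samples suffice for a truthful constant ratio, as they do for XOS buyers? The polynomial in Theorem 1.1 has high degree, and we have not optimized it. Third, both mechanisms search exponentially large spaces. It would be valuable to obtain a truthful constant ratio with polynomially many demand queries.
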